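# An anchored subgradient extragradient method for variational inequalities whose Lagrangian mapping is monotone near one multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Wu proved weak convergence of a half-space extragradient method for a Lipschitz monotone mapping $f$ on the level set $C=\{c\le0\}$ of a smooth convex function. We keep the Lipschitz continuity of $f$ and $c'$, but drop both the monotonicity of $f$ and the convexity of $c$. In their place we assume that there is a Karush–Kuhn–Tucker (KKT) pair $(x^*,\lambda^*)$ such that $f+\lambda c'$ is monotone for all $\lambda\ge0$ within some distance $\gamma>0$ of $\lambda^*$. Without knowing $\lambda^*$, $\gamma$ or any Lipschitz constant, our method converges strongly to a KKT point, which solves the variational inequality whenever $C$ is convex. The KKT residual of its last iterate is $O(1/n)$.

We also determine the worst-case cost of this class. For normalized data in infinite dimension and small $\gamma,\varepsilon$, deterministic methods need $\Theta(\gamma^{-3/2}\varepsilon^{-1})$ evaluations to reach residual $\varepsilon$. A variant of our method attains this bound.

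**MSC:** 47J20; 65K15; 90C26; 90C60

**Keywords:** variational inequalities; subgradient extragradient method; nonmonotone mapping; level set; strong convergence; oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $f:H\to H$, $c:H\to\mathbb R$ and $C=\{x\in H\mid c(x)\le0\}$. The variational inequality $\mathrm{VI}(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Korpelevich's extragradient method [2] projects twice onto $C$ per iteration. Censor, Gibali and Reich [3] replaced the second projection by one onto a half-space. He and Wu [1] replaced the first as well, using Fukushima's half-space [4]

$$C_k=\{w\in H\mid c(x_k)+\langle c'(x_k),w-x_k\rangle\le0\}.\tag{1.2}$$

Their main result [1, Theorem 4.2] is weak convergence to a solution. It assumes that (1.1) is solvable, $f$ is monotone and Lipschitz, $c$ is convex with $M_1$-Lipschitz derivative, and $\|f\|\le M_2\|c'\|$ on $\partial C$. The product $M_1M_2$ enters the step size rule. They also obtained an ergodic $O(1/n)$ rate.

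Later papers added inertia [5] and strong convergence [6, 7]. Complexity bounds for linearized constraints were given in [8, 9]. In particular, Wu, Luo and Ouyang [9] use $O(\varepsilon^{-1})$ values of $f$ and $O(\varepsilon^{-1/2})$ values of $c'$, given a bound on the multiplier. For monotone inclusions, Halpern's anchoring [10] yields an $O(1/n)$ last-iterate residual [11–13], also together with strong convergence [14]. The results in [5–9] require a monotone mapping and convex constraints. Projection methods for nonmonotone problems, such as [15], usually require a *Minty solution*, that is, a point $z\in C$ with $\langle f(y),y-z\rangle\ge0$ for all $y\in C$.

Our aim is to replace the separate assumptions on $f$ and $c$ by one weaker assumption: the mapping $f+\lambda c'$ is monotone for $\lambda\ge0$ within distance $\gamma$ of one unknown KKT multiplier. Such a problem may have no Minty solution, and $C$ may be nonconvex. With $f$ and $c'$ Lipschitz, we prove the following.

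* A half-space method that needs no problem constants converges strongly to a KKT point, with last-iterate residual $O(1/n)$ (Theorems 4.3 and 5.1). This covers every problem treated in [1].
* For normalized data in infinite dimension and small $\gamma,\varepsilon$, the deterministic complexity of reaching residual $\varepsilon$ is $\Theta(\gamma^{-3/2}\varepsilon^{-1})$. It is $\Theta(\gamma^{-1}\varepsilon^{-1})$ if the multiplier is given (Theorems 5.3 and 5.5).

The closest precedent that we know is the generalized trust-region subproblem [16], where $c$ is quadratic and $f$ is the gradient of a quadratic. Wang, Lu and Kılınç-Karzan [17] solve it by confining the multiplier to an interval on which the Lagrangian is convex, and we borrow this device. They locate the interval with eigenvalue computations. For a nonlinear mapping, finitely many evaluations cannot confirm monotonicity, so we must control runs on a wrong interval that is never exposed as wrong.

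The principle of proceeding until an assumption is contradicted comes from Carmon *et al.* [18]. Our anchored recursion is that of Lee and Kim [12], in the composite form of [13].

Section 2 contains two basic lemmas. Section 3 states the assumptions and the algorithm, and Section 4 proves strong convergence. Section 5 gives the rate and the matching complexity bounds.

## 2 Preliminaries

For a nonempty closed convex set $X$, we write $P_X$ for the metric projection and $N_X$ for the normal cone. If $c'$ is $M$-Lipschitz, then

$$|c(y)-c(x)-\langle c'(x),y-x\rangle|\le\tfrac M2\|y-x\|^2.\tag{2.1}$$

Put

$$F_\lambda=f+\lambda c',\qquad\Lambda=\{\lambda\ge0\mid F_\lambda\text{ is monotone on }H\}.$$

For $x\in H$ and $\lambda\ge0$, the *KKT residual* is

$$\operatorname{res}(x,\lambda)=\|F_\lambda(x)\|+\nu(x,\lambda),\qquad
\nu(x,\lambda)=\begin{cases}|c(x)|,&\lambda>0,\\ \max\{c(x),0\},&\lambda=0.\end{cases}$$

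If $\operatorname{res}(x,\lambda)=0$, we call $(x,\lambda)$ a *KKT pair* and $x$ a *KKT point*. Finally, let

$$Q(x,\lambda;y,\mu)=\langle F_\lambda(x)-F_\mu(y),x-y\rangle-(\lambda-\mu)(c(x)-c(y)).$$

**Lemma 2.1** *If $c$ is differentiable and $\lambda,\mu\in\Lambda$, then $Q(x,\lambda;y,\mu)\ge0$ for all $x,y\in H$.*

*Proof* For every $p$ on the segment $[x,y]$,

$$\begin{aligned}Q(x,\lambda;y,\mu)={}&\langle F_\lambda(x)-F_\lambda(p),x-y\rangle+\langle F_\mu(p)-F_\mu(y),x-y\rangle\\&+(\lambda-\mu)\big(\langle c'(p),x-y\rangle-c(x)+c(y)\big).\end{aligned}\tag{2.2}$$

The first two terms are nonnegative by monotonicity. The mean value theorem gives a $p$ for which the third vanishes. □

The next identity is the potential function computation of [12]. It uses no monotonicity.

**Lemma 2.2** *Let $\beta>0$ and $g_0=0$. Suppose that vectors in a Hilbert space satisfy, for $k\ge1$,*

$$s_k=y_0+\tfrac{k-1}k(y_{k-1}-y_0),\qquad x_k=s_k-\tfrac{k-1}k\beta g_{k-1},\qquad y_k=s_k-\beta\hat g_k.\tag{2.3}$$

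*Then $V_k=\frac{\beta k^2}2\|g_k\|^2+k\langle g_k,y_k-y_0\rangle$ satisfies*

$$V_k-V_{k-1}=-k(k-1)\langle g_k-g_{k-1},y_k-y_{k-1}\rangle-\frac{k^2}{2\beta}\big(\|y_k-x_k\|^2-\beta^2\|g_k-\hat g_k\|^2\big).$$

*Proof* Translate so that $y_0=0$. Then

$$(k-1)(y_k-y_{k-1})=-y_k-k\beta\hat g_k,\qquad k(y_k-y_{k-1})=-y_{k-1}-k\beta\hat g_k.\tag{2.4}$$

Pair the first equality with $kg_k$ and the second with $(k-1)g_{k-1}$, and subtract. This gives

$$V_k-V_{k-1}+k(k-1)\langle g_k-g_{k-1},y_k-y_{k-1}\rangle=\tfrac\beta2\big(k^2\|g_k-\hat g_k\|^2-\|k\hat g_k-(k-1)g_{k-1}\|^2\big).$$

It remains to use $\beta(k\hat g_k-(k-1)g_{k-1})=k(x_k-y_k)$. □

## 3 The anchored subgradient extragradient method

Our standing assumptions are the following.

**Condition 3.1** The mapping $f$ is $L$-Lipschitz on $H$. The function $c$ is differentiable, and $c'$ is $M$-Lipschitz on $H$.

**Condition 3.2** There are a KKT pair $(x^*,\lambda^*)$ and a number $\gamma>0$ such that every $\lambda\ge0$ with $|\lambda-\lambda^*|\le\gamma$ belongs to $\Lambda$.

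The method tries triples $(a,b,r)$ with $0\le a<b$ and $r>0$. The interval $[a,b]$ is a guess for the multiplier, and $r$ is a radius around the initial point $y_0$. A triple is *admissible* if

$$[a,b]\subset\Lambda,\qquad r\ge5\|x^*-y_0\|,\qquad b-\lambda^*\ge\tfrac{b-a}4,$$

and either $a=0$ or $\lambda^*-a\ge\frac{b-a}4$. In particular, $\lambda^*\in[a,b]$.

We use the following list, ordered first by $j$ and then by $i$:

$$\big(i2^{-j},\,(i+2)2^{-j},\,2^j\big),\qquad j=0,1,\dots,\quad i=0,\dots,4^j.\tag{3.1}$$

It contains an admissible triple. Indeed, take $2^j\ge\max\{2/\gamma,\lambda^*,5\|x^*-y_0\|\}$ and $i=\max\{0,\lfloor2^j\lambda^*-\frac12\rfloor\}$.

**Algorithm 3.3**

*Step 1:* Choose $y_0\in H$ and $\beta>0$. Let $(a,b,r)$ be the first triple in (3.1), and set $g_0=0$, $k=1$.

*Step 2:* Compute $s_k$ and $x_k$ from (2.3), and then

$$\lambda_k=P_{[a,b]}\left(\frac{c(x_k)+\langle c'(x_k),s_k-\beta f(x_k)-x_k\rangle}{\beta\|c'(x_k)\|^2}\right),\tag{3.2}$$

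$$\hat g_k=F_{\lambda_k}(x_k),\qquad y_k=s_k-\beta\hat g_k,\qquad g_k=F_{\lambda_k}(y_k).$$

If $c'(x_k)=0$, take $\lambda_k=b$ when $c(x_k)>0$ and $\lambda_k=a$ otherwise. Put

$$d_k=\|y_k-x_k\|,\qquad l_k=c(x_k)+\langle c'(x_k),y_k-x_k\rangle,$$

$$e_k=\max_{\mu\in[a,b]}(\mu-\lambda_k)c(y_k),\qquad q_{i,k}=\langle g_k-g_i,y_k-y_i\rangle+e_i+e_k\quad(1\le i<k).$$

*Step 3:* Test whether

$$\beta\|g_k-\hat g_k\|\le\tfrac14d_k\quad\text{and}\quad\beta(b-a)|c(y_k)-l_k|\le\tfrac1{32}d_k^2.\tag{3.3}$$

If not, halve $\beta$, reset $k=1$ and go to Step 2.

*Step 4:* Test whether

$$q_{k-1,k}\ge0\ \ (\text{if }k\ge2),\qquad\sum_{i=1}^m i\,q_{i,k}\ge0\ \ \text{for all }m\in\{1,2,4,8,\dots\}\text{ with }m<k,\tag{3.4}$$

$$\|y_k-y_0\|\le r,\qquad\nu(y_k,\lambda_k)\le\frac{16r^2}{\beta(b-a)k}.\tag{3.5}$$

If all tests hold, increase $k$ by one. Otherwise reject the triple, take the next one and reset $k=1$. Go to Step 2.

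The iterations between two resets form a *run*. With $[0,\infty)$ in place of $[a,b]$ and $c'(x_k)\ne0$, Step 2 would give $y_k=P_{C_k}(s_k-\beta f(x_k))$. Thus (3.2) is the projection onto the half-space (1.2) with its multiplier clipped.

Each iteration evaluates $f,c,c'$ at two points. For each $m$ in (3.4), it suffices to store $\sum ig_i$, $\sum iy_i$ and one scalar. Hence only $O(\log k)$ vectors are kept.

We close the section by comparing our assumptions with those of [1].

**Proposition 3.4** (i) *The assumptions of [1, Theorem 4.2] imply Conditions 3.1 and 3.2.*

(ii) *If $C$ is convex, every KKT point solves (1.1).*

*Proof* (i) Condition 3.1 is assumed in [1], and there $\Lambda=[0,\infty)$. Let $x^*$ solve (1.1). If $f(x^*)=0$, take $\lambda^*=0$. Otherwise $x^*\in\partial C$, so $c(x^*)=0$, and the bound $\|f(x^*)\|\le M_2\|c'(x^*)\|$ gives $c'(x^*)\ne0$. Then $-f(x^*)\in N_C(x^*)=[0,\infty)\,c'(x^*)$.

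(ii) Let $(z,\lambda)$ be a KKT pair. If $\lambda=0$, then $f(z)=0$. Otherwise $c(z)=0$. For $u\in C$ we have $c\le0$ on $[z,u]$, so $\langle f(z),u-z\rangle=-\lambda\langle c'(z),u-z\rangle\ge0$. □

**Example 3.5** Let $c(x)=\frac12(\|x\|^2-1)$, and let $f+\lambda_0\mathrm{Id}$ be monotone, where $\lambda_0\ge0$. Condition 3.2 holds as soon as some solution has $\|f(x^*)\|>\lambda_0$.

For instance, take $f(x)=-x-u/2$ with $\|u\|=1$, so that $x^*=u$, $\lambda^*=3/2$ and $\lambda_0=1$. There is no Minty solution $z$, since $y=u$ would force $\langle z,u\rangle\ge1$ and $y=-u$ would force $\langle z,u\rangle\le-1$. The same two points show that $f$ is not quasimonotone on $C$.

For any $c$ satisfying Condition 3.1, convex or not, Condition 3.2 also holds whenever $F_{\lambda^*}$ is strongly monotone for some KKT pair $(x^*,\lambda^*)$.

## 4 Convergence theorem of the algorithm

In this section we translate so that $y_0=0$. The first lemma applies to every triple, admissible or not.

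**Lemma 4.1** *Suppose that, in a run, (3.3) holds for $k\le n$ and $q_{k-1,k}\ge0$ for $2\le k\le n$. Then $0\le e_k\le d_k^2/(32\beta)$ for $k\le n$, and*

$$\|g_n\|\le\frac{2\|y_n\|}{\beta n},\qquad\sum_{k=1}^nk^2d_k^2\le\frac43\|y_n\|^2.\tag{4.1}$$

*Proof* By (3.2),

$$l_k>0\ \Rightarrow\ \lambda_k=b,\qquad l_k<0\ \Rightarrow\ \lambda_k=a.\tag{4.2}$$

So the nonnegative function $t\mapsto\max_{\mu\in[a,b]}(\mu-\lambda_k)t$ vanishes at $l_k$. It is $(b-a)$-Lipschitz, and (3.3) gives the bound on $e_k$.

Summing the identity of Lemma 2.2, we obtain

$$V_n\le\sum_{k=2}^nk(k-1)(e_k+e_{k-1})-\frac{15}{32\beta}\sum_{k=1}^nk^2d_k^2\le-\frac{13}{32\beta}\sum_{k=1}^nk^2d_k^2,$$

because the first sum is at most $2\sum_{k\le n}k^2e_k$. Since $2\beta V_n=\|\beta ng_n+y_n\|^2-\|y_n\|^2$, it follows that

$$\|\beta ng_n+y_n\|^2+\frac34\sum_{k=1}^nk^2d_k^2\le\|y_n\|^2.$$

This implies (4.1). □

**Lemma 4.2** *Under Conditions 3.1 and 3.2, an admissible triple is never rejected.*

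*Proof* Suppose that iteration $n$ of a run with an admissible triple reaches Step 4. For $i<k\le n$, Lemma 2.1 gives

$$\langle g_k-g_i,y_k-y_i\rangle\ge(\lambda_k-\lambda_i)c(y_k)+(\lambda_i-\lambda_k)c(y_i)\ge-e_k-e_i.$$

Thus (3.4) holds and Lemma 4.1 applies. Since $(\lambda_k-\lambda^*)c(x^*)=\lambda_kc(x^*)\le0$, Lemma 2.1 also gives

$$\langle g_k,y_k-x^*\rangle\ge(\lambda_k-\lambda^*)c(y_k)\ge-e_k.\tag{4.3}$$

Consequently $\|y_k-x^*\|^2\le\|y_k+\beta g_k-x^*\|^2+d_k^2/16$. As $y_k+\beta g_k=\frac{k-1}ky_{k-1}+\beta(g_k-\hat g_k)$, we deduce that

$$k\|y_k-x^*\|\le(k-1)\|y_{k-1}-x^*\|+\|x^*\|+\tfrac12kd_k.$$

Summation, the Cauchy–Schwarz inequality and (4.1) yield

$$\|y_n-x^*\|\le\|x^*\|+\frac{\|y_n\|}{\sqrt{3n}}\le\|x^*\|+\frac35\|y_n\|.$$

Hence $\|y_n\|\le5\|x^*\|\le r$.

For the last test, assume that $\nu(y_n,\lambda_n)>0$.

*Case 1:* $l_nc(y_n)\le0$. Then (3.3) and (4.1) give

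$$|c(y_n)|\le|c(y_n)-l_n|\le\frac{r^2}{24\beta(b-a)n^2}.$$

*Case 2:* $l_nc(y_n)>0$. By (4.2), either $c(y_n)>0$ and $\lambda_n=b$, or $c(y_n)<0$ and $\lambda_n=a$. In the latter event $a>0$, because $\nu(y_n,\lambda_n)>0$. Admissibility, (4.3) and (4.1) now give

$$\frac{b-a}4|c(y_n)|\le(\lambda_n-\lambda^*)c(y_n)\le2r\|g_n\|\le\frac{4r^2}{\beta n}.$$

In both cases (3.5) holds. □

**Theorem 4.3** *Under Conditions 3.1 and 3.2, Algorithm 3.3 makes only finitely many resets. The sequences $\{x_k\}$ and $\{y_k\}$ of its final run converge strongly to the same KKT point $z$. If $C$ is convex, then $z$ solves $\mathrm{VI}(C,f)$.*

*Proof* By Lemma 4.2, the algorithm never passes the first admissible triple. By (2.1), the test (3.3) holds whenever $16\beta(L+bM)\le1$. So there are finitely many rejections and finitely many halvings.

The final triple need not be admissible. From now on we use only that all tests hold in the final run. By (3.5) and Lemma 4.1,

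$$\|y_k\|\le r,\qquad\|g_k\|\le\frac{2r}{\beta k},\qquad\sum_{k=1}^\infty k^2d_k^2\le\frac43r^2,\qquad\sum_{k=1}^\infty k^2e_k<\infty.\tag{4.4}$$

Consider the closed convex set

$$Z=\Big\{p\in H\ \Big|\ \sum_{i=1}^mi\big(\langle g_i,y_i-p\rangle+e_i\big)\ge0\ \text{ for }m=1,2,4,8,\dots\Big\}.$$

If $y_{k_j}\rightharpoonup p$, then $q_{i,k_j}\to\langle g_i,y_i-p\rangle+e_i$ for each $i$. Therefore (3.4) shows that $Z$ contains every weak cluster point of $\{y_k\}$. In particular, $Z\ne\emptyset$.

Let $z=P_Z(0)$. Since $\langle p,z\rangle\ge\|z\|^2$ for all $p\in Z$, we have

$$\liminf_{k\to\infty}\langle y_k,z\rangle\ge\|z\|^2.\tag{4.5}$$

From $\beta k\hat g_k=(k-1)y_{k-1}-ky_k$ we get $\beta\sum_{k\le m}k\hat g_k=-my_m$ and

$$2\beta k\langle\hat g_k,y_k\rangle\le(k-1)\|y_{k-1}\|^2-k\|y_k\|^2-\|y_k\|^2.$$

Hence

$$2\beta\sum_{k=1}^mk\langle\hat g_k,y_k-z\rangle\le-m\|y_m\|^2+2m\langle y_m,z\rangle-\sum_{k=1}^m\|y_k\|^2\le m\|z\|^2-\sum_{k=1}^m\|y_k\|^2.$$

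Replacing $\hat g_k$ by $g_k$ changes the left side by at most $\frac12(r+\|z\|)\sum_{k\le m}kd_k=O(\sqrt m)$. As $z\in Z$ and $\sum ke_k<\infty$, it follows that

$$\frac1m\sum_{k=1}^m\|y_k\|^2\le\|z\|^2+O(m^{-1/2}),\qquad m=1,2,4,8,\dots.$$

Together with (4.5), this gives

$$\frac1m\sum_{k=1}^m\|y_k-z\|^2\to0\tag{4.6}$$

along the powers of two. The terms are nonnegative, so (4.6) holds along all integers.

By (2.4), (3.3) and (4.4), we have $\|y_k-y_{k-1}\|\le4r/k$. If $\|y_n-z\|\ge\delta>0$, then $\|y_k-z\|\ge\delta/2$ for all $k$ with $n\le k\le(1+\frac\delta{8r})n$. By (4.6), this can happen for only finitely many $n$. Thus $y_k\to z$, and $x_k\to z$ because $d_k\to0$.

Finally, let $\bar\lambda\in[a,b]$ be a cluster point of $\{\lambda_k\}$. Since $g_k\to0$, we have $F_{\bar\lambda}(z)=0$. Since $\nu(y_k,\lambda_k)\to0$, we have $c(z)\le0$, with equality if $\bar\lambda>0$. So $(z,\bar\lambda)$ is a KKT pair, and Proposition 3.4(ii) gives the last assertion. □

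## 5 Convergence rate and optimal complexity

**Theorem 5.1** *Under Conditions 3.1 and 3.2, every iterate that passes Step 4 satisfies*

$$\operatorname{res}(y_k,\lambda_k)\le\frac1{\beta k}\Big(2r+\frac{16r^2}{b-a}\Big).\tag{5.1}$$

*Hence the residual after $n$ iterations in total is $O(1/n)$, with a constant that depends on the problem and the initial data. If $c$ is convex, then also*

$$\langle f(y_k),y_k-u\rangle\le(\|y_k-u\|+b)\operatorname{res}(y_k,\lambda_k),\quad\forall u\in C.$$

*Proof* Inequality (5.1) follows from (3.5) and (4.1), and only finitely many iterations precede the final run. For convex $c$ and $u\in C$,

$$\langle f(y_k),y_k-u\rangle=\langle g_k,y_k-u\rangle+\lambda_k\langle c'(y_k),u-y_k\rangle\le\|g_k\|\|y_k-u\|-\lambda_kc(y_k).$$

The last term is at most $b\,\nu(y_k,\lambda_k)$. □

We now turn to the worst-case dependence on $\gamma$. For $0<\gamma\le1$, let $\mathcal P(\gamma)$ be the class of problems satisfying Conditions 3.1 and 3.2 with

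$$L=M=1,\qquad\|c'(0)\|\le1,\qquad\|x^*\|\le1,\qquad\lambda^*\le1.$$

A *call* returns $f(x),c(x),c'(x)$ at one point $x$. An *$\varepsilon$-solution* is a pair with residual at most $\varepsilon$. In the rest of this section, $O(\cdot)$ hides only absolute constants.

### 5.1 The upper bound

Trying $O(1/\gamma)$ intervals separately costs $O(\gamma^{-2}\varepsilon^{-1})$ calls by (5.1). We do better by solving only about $\gamma^{-1/2}$ of these subproblems from scratch and starting the others from midpoints. The midpoint step is an algorithmic version of the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [19].

Put $h=\gamma/2$. The *nodes* are $h,2h,\dots,\lceil1/h\rceil h$, and a *block* is a set of consecutive nodes. If $\lambda^*>3\gamma/4$, then $c(x^*)=0$, and we fix a node $\hat\lambda$ with $|\hat\lambda-\lambda^*|\le h/2$. It satisfies $[\hat\lambda-h,\hat\lambda+h]\subset\Lambda$.

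**Lemma 5.2** *Let the problem belong to $\mathcal P(\gamma)$, with $\lambda^*>3\gamma/4$, and let $0<\varepsilon\le1$. Given a block $B$ of $m$ nodes, a deterministic procedure obtains one of the following in $O(\sqrt m/(\gamma\varepsilon))$ calls:*

(a) *an $\varepsilon$-solution;*

(b) *the information that $\hat\lambda\notin B$;*

(c) *a node of $B$ different from $\hat\lambda$, together with the side of it on which $\hat\lambda$ lies.*

*Proof* Let $\eta=h\varepsilon/66$ and

$$X=\{(x,t)\in H\times\mathbb R\mid\|x\|\le2,\ |t|\le h\},\qquad G_\lambda(x,t)=\big(F_{\lambda+t}(x),-c(x)\big)+\eta(x,t).$$

The set $X$ has diameter at most $5$, and its points have norm at most $3$. On $X$ we have $\|c'(x)\|\le3$, and $0\le\lambda+t\le2$ for every node $\lambda$. So $G_\lambda$ is $8$-Lipschitz on $X$, and $c$ varies there by at most $12$.

A *record* is a triple $A=(\lambda,w,g)$ with $\lambda\in B$, $w=(x,t)\in X$ and $g\in G_\lambda(w)+N_X(w)$. For two records, define

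$$E(A,A')=\langle g-g',w-w'\rangle-(\lambda-\lambda')(c(x)-c(x')).$$

They are in *conflict* if $E(A,A')<0$. The procedure checks all pairs of the records that it computes, which requires no further calls.

*Step 1: a conflict gives* (c). By the monotonicity of $N_X$, a conflict implies

$$Q(x,\lambda+t;x',\lambda'+t')<-\eta\|x-x'\|^2.$$

Make $O(1/\eta)$ calls on a grid of $[x,x']$ with mesh at most $\frac\eta2\|x-x'\|$. At the grid point nearest to a mean value point, the last term of (2.2) has modulus at most $\eta\|x-x'\|^2$. Hence one of the first two terms is negative.

We thus find $\ell\in\{\lambda+t,\lambda'+t'\}$ and points $u,u'$ with $\langle F_\ell(u)-F_\ell(u'),u-u'\rangle<0$. This expression is affine in $\ell$ and nonnegative on $\Lambda$. Its slope therefore tells us whether $\Lambda$ lies strictly to the right or strictly to the left of $\ell$. Say $\ell=\lambda+t$. Since $|t|\le h$ and $[\hat\lambda-h,\hat\lambda+h]\subset\Lambda$, the node $\hat\lambda$ lies strictly on the same side of $\lambda$.

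The procedure stops at the first conflict. In the remaining steps we may assume that none has occurred.

*Step 2: testing a node.* Let $\varepsilon\le\sigma\le2$. Call a record *$\sigma$-accurate* if $\|g\|\le h\sigma/22$. Call it *$\sigma$-good* if in addition $\|F_{\lambda+t}(x)\|+|c(x)|\le\sigma$. We claim that every $\sigma$-accurate record at $\hat\lambda$ is $\sigma$-good.

Write $g=G_{\hat\lambda}(w)+(n_1,n_2)$ with $(n_1,n_2)\in N_X(w)$. Put $w^*=(x^*,\lambda^*-\hat\lambda)$ and $\zeta=\|g-\eta w\|\le h\sigma/11$. Lemma 2.1 gives $\langle G_{\hat\lambda}(w)-\eta w,w-w^*\rangle\ge0$. Since $\|x^*\|\le1$ and $|\lambda^*-\hat\lambda|\le h/2$,

$$\|n_1\|+\tfrac h2|n_2|\le\langle(n_1,n_2),w-w^*\rangle\le5\zeta.$$

Therefore $\|F_{\hat\lambda+t}(x)\|+|c(x)|\le2\zeta+10\zeta/h\le11\zeta/h\le\sigma$, as claimed.

*Step 3: computing one record.* Fix a node $\lambda$, a point $\bar w\in X$ and a vector $\bar g$. Run (2.3) in $H\times\mathbb R$ with $y_0=\bar w$, $\beta=1/8$ and

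$$p_k=s_k-\beta\big(G_\lambda(P_Xx_k)-\bar g\big),\qquad y_k=P_Xp_k,\qquad\xi_k=(p_k-y_k)/\beta,$$

$$\hat g_k=G_\lambda(P_Xx_k)+\xi_k-\bar g,\qquad g_k=G_\lambda(y_k)+\xi_k-\bar g.$$

Each iteration uses two calls and gives a record $A=(\lambda,w,g)=(\lambda,y_k,g_k+\bar g)$. We have $\beta\|g_k-\hat g_k\|\le\|y_k-x_k\|$, and consecutive records are not in conflict. So Lemma 2.2 gives $V_k\le0$, that is,

$$\tfrac k8\|g-\bar g\|^2\le-2\langle g-\bar g,w-\bar w\rangle.\tag{5.2}$$

A *cold start* uses $\bar w=0$ and $\bar g=0$. Then (5.2) gives $\|g\|\le48/k$.

A *warm start* uses records $A_1,A_2$ at two nodes with midpoint $\lambda$, and takes $\bar w=(w_1+w_2)/2$, $\bar g=(g_1+g_2)/2$. Direct expansion gives

$$E(A_1,A)+E(A,A_2)=\tfrac12E(A_1,A_2)+2\langle g-\bar g,w-\bar w\rangle.$$

With (5.2), we obtain

$$E(A_1,A)+E(A,A_2)+\tfrac k8\|g-\bar g\|^2\le\tfrac12E(A_1,A_2).\tag{5.3}$$

In the absence of conflict, $1+\lfloor4E(A_1,A_2)/\delta^2\rfloor$ iterations thus ensure $\|g-\bar g\|\le\delta$.

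*Step 4: filling a block.* Let $B'\subset B$ be a block and put $\tau=h\sigma/22$. Suppose that the values of $c$ at the $\sigma$-accurate records now computed on $B'$ differ by at most $12\sigma$. We obtain a $\sigma$-accurate record at every node of $B'$ in $O(\sqrt m/\tau)$ calls, as follows.

A single node needs one cold start. Any longer block is the union of two blocks of $2^j+1$ nodes each, for some $j\ge0$, so we may assume that $B'$ has this size. Put $K=2^{\lceil j/2\rceil}$. Use cold starts at $K+1$ equally spaced nodes, including the two ends, to obtain records with $\|g\|\le\tau/2$. This costs $O(\sqrt m/\tau)$ calls.

Let $\mathcal E$ be the sum of $E$ over neighboring pairs of these records. Their spacing is at most $h\sqrt m$, and the terms containing $c$ telescope. Hence

$$\mathcal E\le5K\tau+12\sigma h\sqrt m=O(\tau\sqrt m).$$

In rounds $i=1,2,\dots$, insert a record at the midpoint of each neighboring pair, until all nodes are filled. In round $i$ use warm starts with tolerance $\delta_i=\frac\tau8(\frac45)^i$. Since $\sum_{i\ge1}\delta_i=\tau/2$, all inserted records have $\|g\|\le\tau$.

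By (5.3), each round at least halves the sum of $E$ over neighboring pairs. The total number of warm iterations is therefore at most

$$m+\sum_{i\ge1}\frac{4\cdot2^{1-i}\mathcal E}{\delta_i^2}=m+\frac{512\,\mathcal E}{\tau^2}\sum_{i\ge1}\Big(\frac{25}{32}\Big)^i=O\Big(\frac{\sqrt m}\tau\Big).$$

Here we used $m\le2/h$ and $\tau\le h$.

*Step 5: increasing the accuracy.* Start with the number $\sigma\in[1,2)$ for which $\sigma/\varepsilon$ is a power of two. Fill $B$ by Step 4, whose hypothesis holds because $c$ varies by at most $12$.

If no record of the filled block is $\sigma$-good, Step 2 gives (b). If some record is $\sigma$-good and $\sigma=\varepsilon$, we have (a). Otherwise let $A_-$ and $A_+$ be good records at the smallest and largest possible nodes $\lambda_-$ and $\lambda_+$. If $\hat\lambda\in B$, then $\lambda_-\le\hat\lambda\le\lambda_+$. Halve $\sigma$ and refill this smaller block, using cold starts at its ends and Step 4 on its interior.

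To verify the hypothesis of Step 4, let $A$ be a new $\sigma$-accurate record at an interior node $\lambda$. Since $E(A,A_-)\ge0$,

$$(\lambda-\lambda_-)(c(x)-c(x_-))\le5\Big(\frac{h\sigma}{22}+\frac{2h\sigma}{22}\Big)\le h\sigma.$$

As $\lambda-\lambda_-\ge h$ and $c(x_-)\le2\sigma$, we get $c(x)\le3\sigma$. Comparison with $A_+$ gives $c(x)\ge-3\sigma$.

Repeat until (a) or (b) occurs. The bounds $O(\sqrt m/(h\sigma))$ form a geometric series with sum $O(\sqrt m/(h\varepsilon))$. A conflict adds $O(1/(h\varepsilon))$ calls. □

**Theorem 5.3** *Let $0<\gamma,\varepsilon\le1$. There is a deterministic method that finds an $\varepsilon$-solution of every problem in $\mathcal P(\gamma)$ in $O(\gamma^{-3/2}\varepsilon^{-1})$ calls. It need not know $\gamma$. If $\lambda^*$ and $\gamma$ are given, then $O(\gamma^{-1}\varepsilon^{-1})$ calls suffice.*

*Proof* In Algorithm 3.3 take $y_0=0$ and $\beta=1/48$. Then (3.3) holds whenever $b\le2$. If $\lambda^*$ is given, use the admissible triple $(\max\{0,\lambda^*-\gamma/2\},\lambda^*+\gamma/2,5)$ and apply Lemma 4.2 and (5.1).

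Now suppose that only $\gamma$ is given. First run the triple $(0,\gamma,5)$. Within $O(1/(\gamma\varepsilon))$ calls, it yields an $\varepsilon$-solution or is rejected. If it is rejected, Lemma 4.2 shows that $\lambda^*>3\gamma/4$.

We then maintain a set of $m$ candidates for $\hat\lambda$, consisting of at most two blocks. Initially all nodes are candidates.

*Case 1:* there is one block. Apply Lemma 5.2 to the part left after omitting $\lfloor m/3\rfloor$ nodes at each end. Each of (b) and (c) removes at least $m/3$ candidates and leaves at most two blocks.

*Case 2:* there are two blocks. Let the longer have $m'\ge m/2$ nodes. Apply Lemma 5.2 to its $\lceil m'/2\rceil$ nodes nearest to the other block. Outcome (b), or outcome (c) pointing toward the other block, removes at least $m/4$ candidates and leaves at most two blocks. Outcome (c) pointing away from it leaves one block.

So any two consecutive applications reduce $m$ to at most $3m/4$, unless (a) occurs. The node $\hat\lambda$ is never removed, so (a) must occur. Summing a geometric series gives $O(\gamma^{-1/2}\cdot\gamma^{-1}\varepsilon^{-1})$ calls.

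If $\gamma$ is unknown, try the values $1,\frac12,\frac14,\dots$, and abandon an attempt that fails or exceeds its bound. Residuals are observable, and the first value not exceeding $\gamma$ succeeds. The total cost has the same order. □

### 5.2 The lower bound

Let $H$ be infinite-dimensional, and write $H=\mathbb R\oplus H_1$. Let $W$ be the space of square-summable sequences $w=(w_0,w_1,\dots)$ in $H_1$. It is isometrically isomorphic to $H_1$. Let $Sw=(0,w_0,w_1,\dots)$, and fix orthonormal vectors $u_1,\dots,u_K$ in the infinite-dimensional space $\ker S^*$. For $0<\rho<1$, put

$$\theta=\sqrt{1-\rho^2},\qquad v_j=\theta(\mathrm{Id}-\rho S)^{-1}u_j,$$

so that $\|v_j\|=1$. The next estimate is a standard type of computation for subspaces invariant under the backward shift.

**Lemma 5.4** *Let $Y\subset W$ be a finite-dimensional space of finitely supported sequences with $S^*Y\subset Y$. Then $\sum_{j=1}^K\|P_Yv_j\|^2\le(1-\rho^2)\dim Y$.*

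*Proof* The operator $T=S^*|_Y$ is nilpotent. Put $D=(T-\rho\,\mathrm{Id})(\mathrm{Id}-\rho T)^{-1}$. For $y\in Y$ and $p=(\mathrm{Id}-\rho T)^{-1}y$, we have $\langle y,v_j\rangle=\theta\langle p,u_j\rangle$. Thus

$$\sum_j\langle y,v_j\rangle^2\le\theta^2(\|p\|^2-\|Tp\|^2)=\|p-\rho Tp\|^2-\|Tp-\rho p\|^2=\|y\|^2-\|Dy\|^2.$$

Choose an orthonormal basis of $Y$ in which $T$ is strictly triangular. Then $D$ is triangular with diagonal entries $-\rho$, so $\|Dy\|\ge\rho$ for each basis vector $y$. Sum over the basis. □

**Theorem 5.5** *Let $H$ be infinite-dimensional and $0<\gamma,\varepsilon\le10^{-4}$. Every deterministic method that finds an $\varepsilon$-solution of each problem in $\mathcal P(\gamma)$ makes at least $10^{-7}\gamma^{-3/2}\varepsilon^{-1}$ calls on one of them, even if it knows $\gamma$. If it is also given $\lambda^*$, it makes at least $10^{-7}\gamma^{-1}\varepsilon^{-1}$ calls on one of them.*

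*Proof* Put $\kappa=2\varepsilon$ and $\rho=1-640\kappa\gamma$. Let $K$ be an integer with $1\le K\le1/(76\sqrt\gamma)$. For $j=1,\dots,K$, set

$$s_j=\tfrac12+\tfrac j{6K},\qquad\lambda_j=\tfrac1{s_j}-1\in[\tfrac12,1].$$

*Step 1: an infeasible reference problem.* Let $\phi:\mathbb R\to\operatorname{span}\{u_j\}$ interpolate the values $\phi(s_j)=\theta u_j/2$ piecewise linearly, and be constant outside $[s_1,s_K]$. The square of its Lipschitz constant is at most $18K^2\theta^2\le36K^2(1-\rho)\le4\kappa$. On $\mathbb R\oplus W$, define

$$f_0(s,w)=\Big(\kappa(s-1),\ \tfrac14\big(w-\rho Sw-\phi(s)\big)\Big),\qquad c_0(s,w)=\kappa\big(1+\tfrac12s^2\big).$$

Since $\rho\ge\frac12$,

$$\langle w-\rho Sw,w\rangle=(1-\rho)\|w\|^2+\tfrac\rho2\|w-Sw\|^2\ge(1-\rho)\|w\|^2+\tfrac14\|w_0\|^2.$$

Let $\Delta$ denote the difference of values at two points $x=(s,w)$. For every $\lambda\ge0$,

$$\langle\Delta(f_0+\lambda c_0'),\Delta x\rangle\ge\tfrac{1-\rho}4\|\Delta w\|^2+\big(\sqrt\kappa\,|\Delta s|-\tfrac14\|\Delta w_0\|\big)^2\ge160\kappa\gamma\|\Delta w\|^2.\tag{5.4}$$

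*Step 2: $K$ problems in $\mathcal P(\gamma)$.* The function $\psi(w)=\max\{0,1-16\|w\|^2\}^2$ has a $128$-Lipschitz gradient. Put

$$\psi_j(s,w)=\kappa\big(1+\tfrac12s_j^2\big)\psi(w-v_j/2),\qquad c_j=c_0-\psi_j,\qquad f_j=f_0+\lambda_j\psi_j'.$$

The function $\psi_j$ depends only on $w$, and its gradient is $160\kappa$-Lipschitz. By (5.4), the mapping

$$f_j+\lambda c_j'=f_0+\lambda c_0'+(\lambda_j-\lambda)\psi_j'$$

is monotone for $|\lambda-\lambda_j|\le\gamma$.

At $x_j^*=(s_j,v_j/2)$ we have $c_j=0$ and $f_j+\lambda_jc_j'=0$. Moreover, $\|x_j^*\|\le1$ and $c_j'(0)=0$. The Lipschitz constants of $f_j$ and $c_j'$ are at most $\frac12+\frac12\sqrt\kappa+161\kappa\le1$. So $(f_j,c_j)$ belongs to $\mathcal P(\gamma)$. Wherever $\|w-v_j/2\|\ge\frac14$, a call to this problem gives the same answer as a call to $(f_0,c_0)$.

*Step 3: answering the calls.* We use a resisting oracle in the manner of Nemirovski and Yudin [20]. We maintain a space $Y$ as in Lemma 5.4 and a linear isometry $U:Y\to H_1$. Initially $Y=\operatorname{span}\{u_j\}$.

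Suppose that the method calls $(s,\tilde w)\in\mathbb R\oplus H_1$. If $\tilde w\notin UY$, add to $Y$ a unit vector of $\ker S^*\cap Y^\perp$, and map it to the normalized component of $\tilde w$ orthogonal to $UY$. Now $\tilde w=Uw$ for some $w\in Y$. Add $Sw$ to $Y$ and extend $U$ isometrically. Answer with the data of $(f_0,c_0)$ at $(s,w)$, transported by $\mathrm{Id}\oplus U$. Both additions preserve $S^*Y\subset Y$, because $S^*Sw=w$.

Do this for at most $n=\lfloor K/(8(1-\rho))\rfloor$ calls. Treat the output point, if there is one, in the same way. Since $1-\rho\le1/24$,

$$\dim Y\le K+2(n+1)\le\frac{3K}{8(1-\rho)}.$$

Lemma 5.4 gives an index $j$ with $\|P_Yv_j\|^2\le\frac34$. For this index, $\operatorname{dist}(v_j/2,Y)\ge\frac14$.

Extend $U$ to a unitary map from $W$ onto $H_1$, and transport $(f_j,c_j)$ to $H$. The resulting problem is consistent with all answers. Its constraint has value at least $\kappa>\varepsilon$ at the output point. Hence the method needs more than $n$ calls on this problem, and so at least $K/(10240\gamma\varepsilon)$ calls.

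The choice $K=\lfloor1/(76\sqrt\gamma)\rfloor\ge1/(152\sqrt\gamma)$ proves the first assertion. The choice $K=1$, for which $\lambda^*=1/2$ can be announced in advance, proves the second. □

## 6 Results and discussion

Theorem 4.3 extends [1, Theorem 4.2] to nonmonotone mappings and nonconvex constraint functions that satisfy Conditions 3.1 and 3.2. It gives strong convergence and removes $M_1M_2$ from the algorithm. For monotone inclusions, strong convergence and an $O(1/n)$ residual are known effects of anchoring. What is new here is that they hold on the larger class, together with the exact order of its complexity.

Theorem 5.5 shows that the margin $\gamma$ is needed for any uniform rate. If monotonicity is assumed only at $\lambda^*$, the normalized class contains every $\mathcal P(\gamma)$. In infinite dimension, no deterministic method then reaches residual $10^{-4}$ in a bounded number of calls. The theorem also shows that not knowing the multiplier costs a factor of order $\gamma^{-1/2}$, so a bisection of logarithmic cost cannot replace the search.

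The results have the following limits.

* The limit in Theorem 4.3 may differ from $x^*$. For nonconvex $C$, we claim only that it is a KKT point.
* The optimal worst-case bound is proved for the variant in Section 5.1, not for Algorithm 3.3 with the list (3.1).
* The lower bound concerns deterministic methods, and its examples have nonconvex $c$.
* Condition 3.2 complements the Minty assumption. We do not claim that it includes it.

## 7 Conclusion

For Lipschitz $f$ and $c'$, a half-space extragradient method needs neither a monotone mapping nor a convex constraint function. Monotonicity of $f+\lambda c'$ near one KKT multiplier is enough for strong convergence to a KKT point with residual $O(1/n)$, and the multiplier need not be known. For normalized data in infinite dimension and small $\gamma,\varepsilon$, the deterministic complexity of this class is $\Theta(\gamma^{-3/2}\varepsilon^{-1})$.
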